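\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Polynomially Many Source Tasks Are Diverse\\ for Neural Network Prediction Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for transferring a learned representation rest on a diversity condition on the source tasks. When the prediction functions on top of the representation are neural networks, the known ways of verifying this condition either use exponentially many tasks or stack the target network on the source networks, so that their depths add. We show that neither is necessary if the target network may have a polynomially larger norm. For one hidden layer, polynomially many randomly perturbed ReLU neurons are diverse, and the target network needs no extra layer. At every fixed depth, polynomially many tasks are diverse with one extra layer. With four extra layers, the target error is at most an absolute constant times the source error, plus any prescribed bias. No set of linear tasks has this last property. The tasks are chosen once and work for every input distribution, representation class and target. Lower bounds show that the larger norm is necessary and that, without an extra layer, the number of tasks must grow with the norm of the source networks. The upper bounds are worst-case to average-case reductions, which decode each target from tasks that are individually random.
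\end{abstract}

\section{Introduction}

A representation is often pretrained together with small task-specific networks, called prediction functions or \emph{heads}. It is then frozen and given a new head for the target task. The theory of this procedure assumes that each task has mean function $f\circ h^*$ for a shared representation $h^*$, and that the source tasks are \emph{diverse} \citep{tjj,du}. Diversity means that, for every candidate representation $h$ and every target,
$$
\text{best target error given }h\ \le\ \nu\cdot\big(\text{best average source error given }h\big)+\mu .
$$
For linear heads on $d$ features, $d$ tasks suffice, and $\nu$ is understood in detail \citep{tjj,zhao,zhang}.

\citet{xt} asked how many tasks are needed when the heads are nonlinear, and what happens when source and target heads differ. They showed that linear source heads support deep target heads, and that a class of ReLU neurons with a fixed large bias needs $2^{\Omega(d)}$ tasks. For general classes they gave a lower bound through the eluder dimension and an upper bound through the generalized rank. Their guarantee for deep source heads takes diversity as a hypothesis, and they concluded that simpler source tasks transfer better. The later work on general heads that we know either assumes a condition of this kind \citep{shimizu,fukuchi} or uses a complexity measure that involves the representation class \citep{wang}. Learning-to-learn bounds \citep{baxter,maurer} allow nonlinear heads, but they concern a target drawn from the same distribution as the source tasks.

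There are two direct ways to obtain diversity for network heads. The first writes the target as a linear combination of source tasks. This needs exponentially many tasks, because networks have exponential approximate rank \citep[see also][]{ys}. The second uses the $d$ feature coordinates as tasks and feeds the fitted source heads into the target function, as in the composition argument of \citet{xt}. Source heads of depth $S$ and a target function of depth $K$ then call for a target head of depth $S+K$. This says nothing when both phases use the same depth, and we will see that these tasks can fail badly in that case. Two questions remain.
\begin{center}
\emph{Can polynomially many source tasks be diverse without adding the two depths?}\\
\emph{Can nonlinear source tasks transfer better than linear ones?}
\end{center}

\paragraph{Main contributions.} We answer both questions positively. No bound depends on the representation class or on the dimension of the learned representation.
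\begin{enumerate}
\item Polynomially many ReLU neurons, with arbitrary weights that are slightly perturbed and with random biases, are diverse for one-hidden-layer networks with no extra depth (Theorem~\ref{thm:neuron}). At fixed accuracy this holds at every depth (Corollary~\ref{cor:same}).
\item With bounds that are also polynomial in the accuracy, a target head of depth $\max\{S,K\}+1$ suffices (Theorem~\ref{thm:deep}).
\item With depth at most $\max\{S,K\}+4$, the factor $\nu$ is an absolute constant (Theorem~\ref{thm:const}). For bounded targets of norm $M$, linear tasks have $\nu=\Omega(dM^2)$.
\item These results give the target head a polynomially larger norm than the target function. We show that this is necessary. We also show that neither the eluder bound nor the rank bound gives the right number of tasks (Theorem~\ref{thm:lower}).
\end{enumerate}

The method comes from random self-reducibility and locally decodable codes \citep{bf,lipton,blr,kt}. Suppose that a target is a simple function of several tasks, each of which looks like a random source task. A representation that serves most source tasks then serves this target too. The main work is to find such decompositions in which the tasks fit within the source depth and the decoder uses almost no depth.

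\section{Preliminaries}

\paragraph{Problem setup.} Let $\Ball^d$ be the Euclidean unit ball of $\mathbb{R}^d$. All tasks share an input law $P_X$ and a representation $h^*:\mathcal{X}\to\Ball^d$. A task is a function $f$ on $\Ball^d$, and its label has conditional mean $f(h^*(X))$. A candidate representation is a map $h:\mathcal{X}\to\Ball^D$, where $D$ is arbitrary. Put $Z=h^*(X)$ and $Z'=h(X)$, and let $\pi$ be their joint law. Tasks are always evaluated at $Z$ and heads at $Z'$. We write $\|\cdot\|$ and $\dist$ for the norm and distance of $L^2(\pi)$, and $|\cdot|$ for the Euclidean norm. Under square loss, the best excess error of a head class $\F$ on a task $f$ is
$$
\Err(f,\F)=\inf_{g\in\F}\|g(Z')-f(Z)\|^2 .
$$

\paragraph{Learning algorithm.} We use two-phase empirical risk minimization (ERM), as in \citet{tjj} and \citet{xt}. The first phase fits $\hat h\in\mathcal{H}$ and $T$ heads in $\F_{so}$ to $n_{so}$ samples from each source task. The second fits a head in $\F_{ta}$ on top of $\hat h$ to $n_{ta}$ target samples.

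\subsection{Model complexity}

Let $\sigma(x)=\max\{x,0\}$. Depth is the number of hidden layers, and size is measured by a path norm \citep{nts}. Define
\begin{align*}
\N_0(1)&=\{z\mapsto\langle w,z\rangle+b:\ |w|+|b|\le1\},\\
\N_K(1)&=\Big\{\textstyle\sum_j a_j\sigma(g_j):\ g_j\in\N_{K-1}(1),\ \sum_j|a_j|\le1\Big\},
\end{align*}
where the sums are finite. Put $\N_K(B)=B\,\N_K(1)$, and let $\Nb_K(B)$ consist of its members with values in $[-1,1]$. The domain is a unit ball whose dimension will be clear from context. At fixed depth, ReLU networks with polynomial width and weights have polynomial norm.

The class $\N_K(B)$ is convex and symmetric and contains the constants in $[-B,B]$. Its members are $B$-Lipschitz and bounded by $B$. It lies in $\N_{K+1}(2B)$, because $g=\sigma(g)-\sigma(-g)$, and its nonnegative members lie in $\N_{K+1}(B)$. The contraction inequality, applied once per layer \citep{bm}, gives
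\begin{equation}\label{eq:rad}
\E\sup_{g\in\N_K(B)}\Big|\frac1n\sum_{i=1}^n\epsilon_i g(z_i)\Big|\le\frac{2^{K+1}B}{\sqrt n}
\end{equation}
for independent random signs $\epsilon_i$ and any points $z_i$ in a unit ball. The letter $C$ denotes absolute constants. The degree and coefficients of $\poly_S$ depend only on $S$.

\subsection{Diversity}

\begin{defn}
Tasks $f_1,\dots,f_T$ are $(\nu,\mu)$-diverse for $(\F_{so},\F_{ta},\F^*)$ if, for every $D$, every law $\pi$ on $\Ball^d\times\Ball^D$ and every $f^*\in\F^*$,
$$
\Err(f^*,\F_{ta})\le\frac{\nu}{T}\sum_{t=1}^T\Err(f_t,\F_{so})+\mu .
$$
\end{defn}

This is the condition of \citet{xt}, required for all $P_X$, $h^*$ and $\mathcal{H}$ at once. Following them, we call $\nu$ the transfer component and $\mu$ the bias. They take $\F^*=\F_{ta}$, while we keep a separate class $\F^*$ of true targets, as \citet{tjj} do. Targets of norm $M$ reduce to targets of norm one by replacing $\mu$ with $\mu/M^2$. Polynomial dependence on $1/\mu$ therefore covers all targets of polynomial norm.

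\section{Negative transfer with small heads or few tasks}

We begin with the limits that any positive result must respect. The proof is in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $B,R\ge1$ and $\nu<\infty$.
\begin{enumerate}
\item[(a)] Let $S,K,L\ge1$ and $\mu<1/16$. If $f_1,\dots,f_T\in\N_S(1)$ are $(\nu,\mu)$-diverse for $(\N_S(B),\N_L(R),\N_K(1))$, then $T>\frac12e^{d/(16R^2)}$.
\item[(b)] Let $\mu<1/(338d^4)$ and $T\le B^2/(132d)^2$. If $f_1,\dots,f_T:\Ball^d\to[-1,1]$ are $(\nu,\mu)$-diverse for $(\N_1(B),\N_1(R),\N_1(1))$, then
$$
R>\frac{2^{m/2}}{104d^2},\qquad m=\Big\lfloor\frac{d}{\log_2(2T+2)}\Big\rfloor .
$$
If $B\ge132d^2$, the same bound with $d$ in place of $T$ holds for any number of tasks from $\N_0(1)$.
\end{enumerate}
\end{thm}

By part (a), exponentially many tasks are needed at every depth when the three classes coincide. Polynomially many tasks require $R=\Omega(\sqrt{d/\log d})$.

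Part (b) shows that a larger norm alone is not enough. Linear tasks determine the features, yet a target head of the same depth as the source heads may need norm $2^{\Omega(d/\log d)}$. If $T$ and $R$ are to be polynomial in $d$, then $\Omega(B^2/d^2)$ tasks are needed, however they are chosen.

Depth has a limit as well. Taking $Z'=Z$ shows that $\F_{ta}$ must approximate $\F^*$. Next, suppose that $\phi\in\N_S(B-1)$ is $\{0,1\}$-valued on the support of $Z'$, and let $Z=\phi(Z')e_1$. Every task $f\in\N_S(1)$ then equals the head $f(0)+(f(e_1)-f(0))\phi\in\N_S(B)$, while the target $\sigma(z_1)$ equals $\phi$. So $\F_{ta}$ must approximate $\phi$ too. A target depth below $\max\{S,K\}$, with polynomial norm, would thus force a collapse of the depth hierarchy. Inner product modulo two rules out a collapse to one hidden layer \citep{hajnal}.

\section{Random neurons as source tasks}

Our first positive result needs no design of the tasks.

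\begin{thm}\label{thm:neuron}
Let $S,B\ge1$ and $\gamma,\mu,\delta\in(0,1)$. There are $R,\nu\le\poly(d,B,1/\gamma,1/\mu)$ and $T_0\le\poly_S(d,B,1/\gamma,1/\mu,\log(1/\delta))$ with the following property. Let $T\ge T_0$, let $w_1,\dots,w_T\in\Ball^d$ be arbitrary, and set
$$
f_t(z)=\tfrac15\,\sigma\big(\langle w_t+\xi_t,z\rangle-b_t\big),
$$
where the $\xi_t$ are uniform in $\gamma\Ball^d$, the $b_t$ are uniform in $[-3,3]$, and all are independent. With probability at least $1-\delta$, these tasks are $(\nu,\mu)$-diverse for
$$
\big(\N_S(B),\ \N_{S+K-1}(R),\ \N_K(1)\big)\qquad\text{for every }K\ge1 .
$$
\end{thm}

The target depth equals $\max\{S,K\}$ whenever $S=1$ or $K=1$. The proof (Appendix~\ref{app:neuron}) starts from the identity
\begin{equation}\label{eq:slab}
\sigma(x)=\int_{\mathbb{R}}\one\{s<y+x\}\,\one\{s\ge y\}\,ds\qquad\text{for every }y\in\mathbb{R}.
\end{equation}
We take $x$ to be a small multiple of the input of the target neuron, and $y$ to be a random linear function of $z$. Each indicator is then a nearly random halfspace. Thus any neuron is an average of \emph{products} of two random tasks, and a product of two networks can be approximated without adding depth.

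For $S=K=1$, Theorems~\ref{thm:lower}(b) and~\ref{thm:neuron} place the number of tasks between $B^2/\poly(d)$ and $\poly(d,B)$, when $B$ and $R$ are polynomial in $d$ and $\mu$ is a small inverse polynomial. The general bounds of \citet{xt} miss this on both sides. Their eluder quantity $\dim^s_E$ for the dual of $\N_1(1)$ is at most $4d$: if each function $\sigma(\pm z_i)$ is listed twice, the squared differences at two points $z,y$ sum to at least $|z-y|^2$. The approximate rank at accuracy $1/(26d^2)$ is $\Omega(2^d)$, because the class contains all parities divided by $13d^2$ (Appendix~\ref{app:lower}).

If only the dependence on the dimension matters, extra layers are never needed.

\begin{cor}\label{cor:same}
Fix $S,K\ge1$ and $\mu\in(0,1)$. Theorem~\ref{thm:neuron} also holds for the triple $(\N_S(B),\N_S(R),\N_K(1))$, with $T_0,R,\nu$ polynomial in $d$, $B$, $1/\gamma$ and $\log(1/\delta)$.
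\end{cor}

Taking $B=1$ and multiplying the source tasks by $R$ makes both phases use the same class $\N_S(R)$.

\section{Diversity of deep prediction functions}

The bounds of Corollary~\ref{cor:same} are not polynomial in $1/\mu$, so they do not cover deep targets of polynomial norm. For these targets we design the source tasks.

\subsection{One extra layer suffices}

\begin{thm}\label{thm:deep}
Let $S,B\ge1$ and $\mu\in(0,1)$. There are $T,R,\nu\le\poly_S(d,B,1/\mu)$ and tasks $f_1,\dots,f_T\in\N_S(1)$ that are $(\nu,\mu)$-diverse for
$$
\big(\N_S(B),\ \N_{\max\{S,K\}+1}(R),\ \N_K(1)\big)\qquad\text{for every }K\ge1 .
$$
If the true features are restricted to the grid $Q_0^{-1}\mathbb{Z}^d$ for an integer $Q_0\ge1$, the target depth can be $\max\{S+1,K\}$, with bounds that are also polynomial in $Q_0$.
\end{thm}

For features of fixed precision, a target that is deeper than the source heads therefore needs no extra layer. This is the range of depths for which \citet[Corollary~1]{xt} assume diversity.

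In the proof (Appendix~\ref{app:deep}), we round a network and view its output as a polynomial in its \emph{weights} over a finite field of polynomial size. Its value at any weight vector is determined by its values on a random line through that vector. Each point on the line defines a uniformly random task, which is again a ReLU network of depth $S$. Interpolation along the line takes one layer.

\subsection{A constant transfer component}

To compare values of $\nu$ we must fix the scale of the labels. We now require all tasks to take values in $[-1,1]$.

\begin{thm}\label{thm:const}
Let $S\ge2$, $B,M\ge1$ and $\mu\in(0,1)$. There are $A,T,R\le\poly_S(d,B,M,1/\mu)$ and tasks $f_1,\dots,f_T\in\Nb_S(A)$ that are $(4800,\mu)$-diverse for
$$
\big(\N_S(AB),\ \Nb_{\max\{S-1,K\}+4}(R),\ \Nb_K(M)\big)\qquad\text{for every }K\ge1 .
$$
\end{thm}

Here the tasks form an error-correcting code. The target head can fail substantially only on inputs where the mean squared error of the source heads exceeds a constant (Appendix~\ref{app:const}). Linear tasks cannot do this, whatever the target head.

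\begin{prop}
Let $M\ge3$ and $K\ge1$, and let $\F_{so}$ contain the constants in $[-1,1]$. If affine tasks bounded by one are $(\nu,\mu)$-diverse for $(\F_{so},\F_{ta},\Nb_K(M))$, then $\nu\ge(1-4\mu)dM^2/9$.
\end{prop}

\begin{proof}
The slopes $w_t$ have length at most one, so some unit vector $v$ has $\frac1T\sum_t\langle w_t,v\rangle^2\le1/d$. Let $Z$ be uniform on $\{0,3v/M\}$ and let $Z'=0$. The average source error is at most $9/(4dM^2)$. With $x=M\langle v,z\rangle/3$, the target $\sigma(x)-\sigma(x-1)$ lies in $\Nb_K(M)$, and every head has error at least $1/4$ on it.
\end{proof}

Theorem~\ref{thm:const} gives a guarantee for two-phase ERM with no diversity hypothesis. We state it for finite $\mathcal{H}$.

\begin{cor}
Fix $S\ge2$ and $K\ge1$, and take the tasks and target class of Theorem~\ref{thm:const} with $B=1$. Let $\F_{so}=\Nb_S(A)$, let $h^*\in\mathcal{H}$, and let all labels lie in $[-2,2]$. For every target in $\Nb_K(M)$, the expected excess risk of two-phase ERM is at most
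$$
C\sqrt{\frac{\log|\mathcal{H}|}{Tn_{so}}}+\poly_{S,K}(d,M,1/\mu)\Big(\frac1{\sqrt{n_{so}}}+\frac1{\sqrt{n_{ta}}}\Big)+\mu .
$$
\end{cor}

\begin{proof}
For fixed $h$, consider the largest gap between the empirical and true source risks over all choices of heads. By symmetrization, contraction and \eqref{eq:rad}, its mean is at most $C2^SA/\sqrt{n_{so}}$. Changing one sample changes it by at most $9/(Tn_{so})$. By the bounded differences inequality, maximizing over $h$ adds at most $C\sqrt{\log|\mathcal{H}|/(Tn_{so})}$ to the mean. The source excess risk is at most twice this maximum. Apply Theorem~\ref{thm:const} to $\hat h$, and use \eqref{eq:rad} again for the second phase.
\end{proof}

The coefficient of the term involving $\mathcal{H}$ is absolute. In \citet[Corollary~1]{xt}, it is the product of the feature dimension, the layer norms and an assumed $\nu$.

\section{Discussions}

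Nonlinear source heads do not force an exponential number of tasks, and the target head does not have to contain them as a separate block of layers. Suitable nonlinear tasks even have a smaller transfer component than any linear ones.

The results have limits. Our polynomials have large degrees, which in Theorems~\ref{thm:deep} and~\ref{thm:const} grow with $S$. The tasks in those two theorems are designed, and we do not know whether randomly initialized deep networks can replace them. We also do not know whether the one extra layer can be removed when $S,K\ge2$ while keeping the bounds polynomial in $1/\mu$. Finally, diversity shows that a good target head exists. It does not show that gradient descent finds one.

\appendix

\section{Auxiliary lemmas}

The first three lemmas are elementary approximation facts.

\begin{lem}\label{lem:scalar}
Let $g\in\N_K(A)$. On $[-A,A]$, let $\psi$ be piecewise linear with at most $m$ breakpoints, $\ell$-Lipschitz and bounded by $V$. Then $\psi\circ g\in\N_{K+1}(V+4(m+1)\ell A)$.
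\end{lem}

\begin{proof}
Write $\psi(x)=\psi(-A)+\sum_{j=0}^m c_j\sigma(x-x_j)$, where $x_0=-A$, the other $x_j$ are the breakpoints, and $|c_j|\le2\ell$. Each $g-x_j$ lies in $\N_K(2A)$.
\end{proof}

\begin{lem}\label{lem:prod}
Let $K,A\ge1$, $\eta\in(0,1)$ and $g,g'\in\N_K(A)$. Then $gg'$ is uniformly within $\eta$ of a member of $\N_K(\poly(A/\eta))$.
\end{lem}

\begin{proof}
By scaling, bilinearity and convexity, assume that $g=\sigma(a)$ and $g'=\sigma(b)$ with $a,b\in\N_{K-1}(1)$. Extend $\sigma$ from $[-1,1]$ to a $1$-Lipschitz $2\pi$-periodic function with values in $[0,1]$. A Fej\'er mean of degree $m=O(\eta^{-2})$ approximates it within $\eta/4$, takes values in $[0,1]$, and has coefficients of modulus at most one. Hence $gg'$ is within $\eta/2$ of a sum of $(2m+1)^2$ terms $c\cos(ja+lb+\varphi)$, where $|c|\le1$ and $ja+lb\in\N_{K-1}(2m)$. Replace each cosine by its linear interpolant with mesh $\eta/(2(2m+1)^2)$ and apply Lemma~\ref{lem:scalar}.
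\end{proof}

\begin{lem}\label{lem:layers}
Measure distance in $L^2$ of $\pi$, or of its restriction to a fixed set. Suppose that $\dist(\sigma(u),\N_L(R))\le\alpha$ for all $u\in\N_J(1)$. Then $\dist(f,\N_{L+j}(R))\le\alpha$ for all $j\ge0$ and $f\in\N_{J+1+j}(1)$.
\end{lem}

\begin{proof}
The case $j=0$ follows from convexity and symmetry. For the induction step, let $f=\sum_i a_i\sigma(f_i)$ and let $g_i\in\N_{L+j}(R)$ approximate $f_i$. Then $\sum_i a_i\sigma(g_i)$ lies in $\N_{L+j+1}(R)$, and its distance from $f$ is at most $\max_i\|g_i-f_i\|$.
\end{proof}

The next lemma passes from a distribution of tasks to a finite list, for all representations at once.

\begin{lem}\label{lem:sample}
Let $B\ge1$ and $\epsilon,\delta\in(0,1)$. Let $f_1,\dots,f_T$ be independent random tasks in $\N_S(B)$, let $\rho$ be the average of their laws, and put $e_\pi(f)=\Err(f,\N_S(B))$. If $T\ge\poly_S(d,B,1/\epsilon,\log(1/\delta))$, then with probability at least $1-\delta$,
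$$
\Delta(\pi):=\E_{f\sim\rho}\,e_\pi(f)-\frac1T\sum_{t}e_\pi(f_t)\le\epsilon\qquad\text{for all $D$ and all $\pi$.}
$$
\end{lem}

\begin{proof}
By scaling, assume $B=1$, so that $e_\pi\in[0,1]$. Fix the tasks and $\pi$. Let $\hat\pi$ be the empirical law of $k=\lceil C4^S/\epsilon^2\rceil$ independent draws $(z_i,z_i')$ from $\pi$. For each $f$, symmetrization, contraction and \eqref{eq:rad} give $\E|e_{\hat\pi}(f)-e_\pi(f)|\le\epsilon/8$. Hence some $\hat\pi$ has $|\Delta(\hat\pi)-\Delta(\pi)|\le\epsilon/4$.

The set of value vectors of $\N_S(1)$ on $z'_1,\dots,z'_k$ depends only on the Gram matrix of these points. We may therefore assume that $z'_i\in\Ball^k$. Move each $z_i$ and $z'_i$ to a fixed $(\epsilon/64)$-net of its ball. This changes each squared error by at most $\epsilon/8$, and changes $\Delta$ by at most $\epsilon/4$.

Thus $\Delta(\pi)>\epsilon$ implies $\Delta>\epsilon/2$ at one of at most $(192/\epsilon)^{k(d+k)}$ laws, and these laws do not depend on the tasks. For each of them, Hoeffding's inequality bounds the probability of this event by $e^{-T\epsilon^2/2}$. A union bound finishes the proof.
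\end{proof}

In the upper bounds, $\rho$ is the law of a random task and $\bar e=\E_{f\sim\rho}\Err(f,\F_{so})$. By Lemma~\ref{lem:sample} with $\epsilon=\mu/(2\nu)$, it suffices to prove
\begin{equation}\label{eq:goal}
\Err(f^*,\F_{ta})\le\nu\bar e+\mu/2\qquad\text{for all $\pi$ and all }f^*\in\F^* .
\end{equation}
Given $\pi$, let $g_f\in\F_{so}$ be a best head for $f$. If the infimum is not attained, choose a near-minimizer measurably from a countable dense subset, and let the slack tend to zero at the end.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Part (a).} Every $f\in\N_S(1)$ has a measure $\omega$ on unit vectors, of mass $\lambda\le1$, such that
$$
|f(0)|\le1-\lambda,\qquad|f(z)-f(0)|\le\int|\langle u,z\rangle|\,d\omega(u).
$$
At depth zero, put mass $|w|$ at $w/|w|$. For $\sum_ja_j\sigma(g_j)$, take $\omega=\sum_j|a_j|\omega_j$. Let $\lambda_t$ be the mass for $f_t$.

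A uniform unit vector $v$ satisfies $\E e^{d\langle u,v\rangle^2/4}\le\sqrt2$, by comparison with Gaussian moments. By Jensen's inequality and a sum over $t$, some $v$ satisfies
$$
|f_t(v)-f_t(0)|\le\lambda_t\varrho\quad\text{for all }t,\qquad\varrho=2\sqrt{\log(2T)/d}.
$$
Suppose that $\varrho\le1/(2R)$. Let $(Z,Z')$ be uniform on $\{(0,0),(v,\varrho v)\}$. The head $f_t(0)+\varrho^{-1}(f_t(v)-f_t(0))\sigma(\langle v,z'\rangle)$ lies in $\N_S(1)$ and fits $f_t$ exactly. The target $\sigma(\langle v,z\rangle)$ takes the values $0$ and $1$, while the two values of any head in $\N_L(R)$ differ by at most $1/2$. The target error is then at least $1/16>\mu$, a contradiction. So $\varrho>1/(2R)$, which is the claim.

\paragraph{Part (b).} We hide each source label in an inner product, and then extend the spherical harmonic argument of \citet{daniely} to a product of spheres. The claim is trivial for $m=0$. Otherwise put $k=6m+1\le4d$.

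Let $Z$ be uniform on $\{\pm d^{-1/2}\}^d$. Given $Z$, draw pairs $(a_t,b_t)$ independently for $t=1,\dots,T$. Here $a_t$ is a uniform unit vector in $\mathbb{R}^k$, and $b_t$ is uniform among unit vectors with $\langle a_t,b_t\rangle=f_t(Z)/2$. Put $a=(a_t)_t$, $b=(b_t)_t$ and $Z'=(a,b)/\sqrt{2T}$.

\emph{The source error is zero.} We have $f_t(Z)=\sum_{i=1}^k(a_{ti}+b_{ti})^2-2$, and
$$
x^2=2\int_0^2\big(\sigma(x-s)+\sigma(-x-s)\big)\,ds\qquad(|x|\le2).
$$
As a function of $Z'$, each $\pm(a_{ti}+b_{ti})-s$ lies in $\N_0(4\sqrt T)$. Riemann sums therefore approximate $f_t(Z)$ uniformly by heads of norm at most $32k\sqrt T+2\le132d\sqrt T\le B$.

\emph{Some parity has small correlation with every head.} We use two standard facts \citep[Chapter~2]{ah}. Averaging over the unit vectors at inner product $s$ from a given one multiplies each spherical harmonic of degree $j$ by the Gegenbauer polynomial $P_j(s)$, normalized by $P_j(1)=1$. Also, $P_j(s)=\E(s+\mathrm{i}\sqrt{1-s^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb{R}^{k-1}$.

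We have $\E\zeta^{2m}\le(2m/(k-1))^m=3^{-m}$. So $W=\frac14+\frac34\zeta^2\le1$ has $L^m$ norm at most $1/2$. For $|s|\le1/2$ this gives
\begin{equation}\label{eq:geg}
|P_j(s)|\le\E W^{j/2}\le2^{-\min\{j,m\}/2}.
\end{equation}
For $\mathbf{j}\in\mathbb{Z}_{\ge0}^T$ put $\phi_{\mathbf j}(Z)=\prod_tP_{j_t}(f_t(Z)/2)$. Let $\Pi_{\mathbf j}$ project onto the harmonics of degrees $\mathbf j$ on the product of spheres. For $F,G$ bounded by one,
$$
\E[F(a)G(b)\mid Z]=\sum_{\mathbf j}\langle\Pi_{\mathbf j}F,\Pi_{\mathbf j}G\rangle\,\phi_{\mathbf j}(Z).
$$
By Cauchy--Schwarz, the absolute values of the coefficients sum to at most one.

If $\sum_tj_t>m$, then $|\phi_{\mathbf j}|\le2^{-m/2}$ by \eqref{eq:geg}. There are at most $(T+1)^m$ other indices, and each has $|\phi_{\mathbf j}|\le1$. By Parseval's identity, some parity $\chi(z)=\prod_{i\in I}\sqrt d\,z_i$ has $(\E\chi\phi_{\mathbf j})^2\le(T+1)^m2^{-d}\le2^{-m}$ for all of them. Hence $|\E[\chi(Z)F(a)G(b)]|\le2^{-m/2}$ for all such $F,G$.

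A member of $\N_0(1)$ evaluated at $Z'$ has the form $u(a)+v(b)$ with $|u|,|v|\le1$, and
$$
\sigma(u+v)=\int_{-1}^1\one\{s<u\}\one\{s\ge-v\}\,ds .
$$
It follows that $|\E[\chi(Z)g(Z')]|\le2R\,2^{-m/2}$ for every $g\in\N_1(R)$.

\emph{The target error is large.} On the cube, $\chi$ is a $1$-Lipschitz piecewise linear function of $\sqrt d\sum_{i\in I}z_i\in\N_0(d)$ with at most $d+1$ breakpoints. By Lemma~\ref{lem:scalar}, some $f^*\in\N_1(1)$ equals $c\chi$ there, where $c=1/(13d^2)$. Every $g\in\N_1(R)$ has $\|g-f^*\|^2\ge c^2-4cR\,2^{-m/2}$. If $R\le2^{m/2}/(104d^2)$, this is at least $c^2/2>\mu$, contradicting diversity.

For the last statement, apply the construction to the $d$ tasks $z_1,\dots,z_d$. Taking linear combinations of their heads, every task in $\N_0(1)$ has zero source error with norm $132d^2$. \qed

\section{Proofs of Theorem \ref{thm:neuron} and Corollary \ref{cor:same}}\label{app:neuron}

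\begin{proof}[Proof of Theorem \ref{thm:neuron}]
The tasks are nonnegative members of $\N_1(1)$, so they lie in $\N_S(1)$. Let $\rho$ be the average of their laws. Fix $\pi$ and $u(z)=\langle v,z\rangle+\beta\in\N_0(1)$. Put
$$
\lambda=\frac{\gamma}{2d},\qquad\eta=\frac{\lambda\sqrt\mu}{12},\qquad H(x)=\frac{\sigma(x)-\sigma(x-\eta)}{\eta}.
$$
Draw independently a uniform index $t$, a uniform $\xi\in(\gamma-\lambda)\Ball^d$ and a uniform $s\in[-2,2]$. With $r=w_t+\xi$ and $y=\langle r,z\rangle$, define
$$
U(z)=H(y+\lambda u(z)-s),\qquad V(z)=1-H(y-s).
$$
Both $y$ and $y+\lambda u(z)$ lie in $[-2,2]$. The functions $U,V$ take values in $[0,1]$. Each agrees with the corresponding indicator in \eqref{eq:slab}, for $x=\lambda u(z)$, outside an interval of $s$ of length $\eta$. Hence
\begin{equation}\label{eq:uv}
\Big|\sigma(u(z))-\frac4\lambda\,\E_{r,s}[U(z)V(z)]\Big|\le\frac{2\eta}{\lambda}\qquad\text{for all }z\in\Ball^d .
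\end{equation}

Write $U=\frac5\eta(F_1-F_2)$ and $V=1-\frac5\eta(F_3-F_4)$. Here the $F_i$ are the tasks $\frac15\sigma(\langle w,z\rangle-b)$ with $(w,b)$ equal to
$$
(r+\lambda v,\ s-\lambda\beta),\qquad(r+\lambda v,\ s-\lambda\beta+\eta),\qquad(r,\ s),\qquad(r,\ s+\eta).
$$
Given $t$, each weight is uniform on a ball of radius $\gamma-\lambda$ inside $w_t+\gamma\Ball^d$. Each bias is independent of its weight and uniform on an interval of length $4$ inside $[-3,3]$. Since $(1-\frac1{2d})^{-d}\le2$, the law of each $F_i$ is at most $3\rho$. Therefore $\E\|g_{F_i}-F_i\|\le\sqrt{3\bar e}$.

Replace each $F_i$ by $g_{F_i}$ to obtain $\hat U,\hat V\in\N_S(A)$, where $A=11B/\eta$. Pointwise,
$$
|\hat U\hat V-UV|\le A|\hat V-V|+|\hat U-U|\le\frac{5A}{\eta}\sum_{i=1}^4|g_{F_i}-F_i| .
$$
By Lemma~\ref{lem:prod}, $\hat U\hat V$ is within $\eta$ of $\N_S(R_0)$ for some $R_0=\poly(B/\eta)$. Distance to a convex set is a convex function. So with $R=4R_0/\lambda$, Jensen's inequality and \eqref{eq:uv} give
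$$
\dist(\sigma(u),\N_S(R))\le\frac{6\eta}{\lambda}+\frac{80A}{\lambda\eta}\sqrt{3\bar e}
=\frac{\sqrt\mu}{2}+\frac{80A}{\lambda\eta}\sqrt{3\bar e}.
$$
By Lemma~\ref{lem:layers} with $J=0$, the same bound holds for $\dist(f^*,\N_{S+K-1}(R))$ whenever $f^*\in\N_K(1)$. Squaring gives \eqref{eq:goal} with $\nu=6(80A/(\lambda\eta))^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:same}]
We claim that every $f\in\N_K(1)$ is uniformly within $\eta$ of $\N_1(A)$, where $A\ge1$ depends only on $K$ and $\eta$. This is clear for $K=1$. For the induction step, let $g\in\N_K(1)$ be within $\eta/3$ of $u\in\N_1(A)$. Approximate $\sigma$ on $[-A,A]$ within $\eta/3$ by a polynomial. By repeated use of Lemma~\ref{lem:prod}, this polynomial in $u$ is within $\eta/3$ of $\N_1(A')$, where $A'$ depends only on $A$ and $\eta$. So $\sigma(g)$ is within $\eta$ of $\N_1(A')$, and convexity gives the claim.

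Take $\eta=\sqrt\mu/2$, and apply Theorem~\ref{thm:neuron} with $K=1$ and bias $\mu/(4A^2)$. This gives the corollary with norm $AR$ and transfer component $2A^2\nu$.
\end{proof}

\section{Proof of Theorem \ref{thm:deep}}\label{app:deep}

The following lemma carries out the polynomial self-reduction of \citet{bf} and \citet{lipton} within ReLU networks.

\begin{lem}\label{lem:share}
Let $J\ge0$ and $\eta\in(0,1)$. There are
\begin{itemize}
\item an odd prime $p$, an integer $q<p$ and $A_0\ge1$, all at most $\poly_J(d/\eta)$, and integers $c_1,\dots,c_q\in[0,p)$;
\item a $p$-periodic function $\Phi:\mathbb{R}\to[0,1]$ that is linear between consecutive integers;
\item a finite vector space $\Theta$ over $\mathbb{F}_p$, sets $G_\tau\subset\Ball^d$, and networks $Y_{\theta,\tau}\in\N_{J+1}(A_0)$, for $\theta\in\Theta$ and $\tau\in[0,1)$,
\end{itemize}
with the following properties.
\begin{enumerate}
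\item[(i)] $Y_{\theta,\tau}$ is integer-valued on $G_\tau$. For each $z$ and uniform $\tau$, $\Pr(z\notin G_\tau)\le\eta^2$.
\item[(ii)] For every $\pi$ and $u\in\N_J(1)$, there are $\theta^*\in\Theta$ and a function $\varepsilon$ with $\|\varepsilon(Z)\|\le\eta$ such that
$$
\Big|\Phi\Big(\sum_{l=1}^qc_lY_{\theta^*+l\xi,\tau}(z)\Big)-\sigma(u(z))\Big|\le\varepsilon(z)\qquad\text{for all }\xi\in\Theta,\ \tau\in[0,1),\ z\in G_\tau .
$$
\end{enumerate}
For features in $Q_0^{-1}\mathbb{Z}^d$, we can take $G_\tau$ to be the whole grid in $\Ball^d$ and $Y_{\theta,\tau}\in\N_J(A_0)$, with bounds $\poly_J(dQ_0/\eta)$.
\end{lem}

\begin{proof}
\emph{Step 1: a fixed architecture.} Let $m=\lceil4(J+1)^2/\eta^2\rceil$. We use Maurey's sampling argument \citep[see][]{barron}. Given $\sum_ia_i\sigma(g_i)\in\N_j(1)$, draw $m$ independent terms, each equal to $\operatorname{sign}(a_i)\sigma(g_i)$ with probability $|a_i|$ and to zero with the remaining probability. Their average has mean squared $L^2(\pi)$ error at most $1/m$. Applying this recursively, $u$ is within $J/\sqrt m\le\eta/2$ of a function $\tilde u$ computed by a complete $m$-ary tree of height $J$. The leaves are in $\N_0(1)$. An inner node with children $u_1,\dots,u_m$ computes $\frac1m\sum_i\epsilon_i\sigma(u_i)$, where $\epsilon_i\in\{-1,0,1\}$.

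\emph{Step 2: integer arithmetic.} Let $Q=\lceil6\sqrt d/\eta\rceil$ and $\bar z_i=\lfloor Qz_i+\tau\rfloor$. Replace each leaf $\langle w,z\rangle+b$ by $\langle\bar w,\bar z\rangle+\bar b$, where $\bar w$ and $\bar b$ are $Qw$ and $Q^2b$ rounded toward zero. The new leaf differs from $Q^2$ times the old one by at most $2Q\sqrt d+1\le Q^2\eta/2$. Drop the factors $1/m$ at the inner nodes, and put $\Lambda=m^JQ^2$. All node values are now integers in $[-2\Lambda,2\Lambda]$, and the root value $V$ satisfies
\begin{equation}\label{eq:root}
|V/\Lambda-\tilde u(z)|\le\eta/2 .
\end{equation}

\emph{Step 3: a polynomial in the weights.} Let $q=(4\Lambda+1)^J+1$. Take a prime $p$ with $\max\{q,4\Lambda\}<p\le2\max\{q,4\Lambda\}$. Let $\tilde\sigma\in\mathbb{F}_p[x]$ have degree at most $4\Lambda$ and agree with $\sigma$ on the integers in $[-2\Lambda,2\Lambda]$.

Let $\Theta$ be the space of all assignments of elements of $\mathbb{F}_p$ to the coefficients $\bar w,\bar b,\epsilon_i$ of the tree. Let $P(\theta,\bar z)$ be the root value over $\mathbb{F}_p$ when $\tilde\sigma$ replaces $\sigma$. If $\theta^*$ lists the coefficients from Step 2, then $P(\theta^*,\bar z)\equiv V\pmod p$. A leaf has degree one in $\theta$, and a node whose children have degree $n$ has degree at most $4\Lambda n+1$. So $P$ has degree less than $q$ in $\theta$. Lagrange interpolation at the points $1,\dots,q$ gives fixed coefficients $c_l$ with
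\begin{equation}\label{eq:line}
P(\theta,\bar z)=\sum_{l=1}^qc_lP(\theta+l\xi,\bar z)\quad\text{in }\mathbb{F}_p,\qquad\text{for all }\theta,\xi,\bar z .
\end{equation}

\emph{Step 4: back to ReLU networks.} Let $\kappa=\eta^2/d$. Let $\Gamma$ be the continuous function that is linear on each interval $(a-\kappa,a)$, $a\in\mathbb{Z}$, and equals the floor function elsewhere. Let $G_\tau$ be the set of $z$ for which no $Qz_i+\tau$ lies in one of these intervals. Then $\Pr(z\notin G_\tau)\le d\kappa=\eta^2$.

Represent $\mathbb{F}_p$ by $\{0,\dots,p-1\}$. Let $\Psi:\mathbb{R}\to[0,p]$ be the $p$-periodic linear interpolant of $\tilde\sigma$ at the integers. Define $Y_{\theta,\tau}$ by evaluating the tree over the reals, with inputs $\Gamma(Qz_i+\tau)$, coefficients $\theta$ and activation $\Psi$. On $G_\tau$, the result is an integer congruent to $P(\theta,\bar z)$. This proves (i).

By Lemma~\ref{lem:scalar}, the leaves have depth one and polynomial norm. If the children of a node have norm at most $A\ge1$, the node has one more layer and norm at most $Cmp^2A^2$. Hence $Y_{\theta,\tau}\in\N_{J+1}(A_0)$ with $A_0\le\poly_J(d/\eta)$.

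Finally, set $\Phi(a)=\min\{1,\sigma(a)/\Lambda\}$ for integers $|a|<p/2$, and extend $\Phi$ periodically and linearly. By \eqref{eq:line}, the argument of $\Phi$ in (ii) is an integer congruent to $V$, and $|V|<p/2$. Since $|u|\le1$, \eqref{eq:root} gives (ii) with $\varepsilon=|u-\tilde u|+\eta/2$.

On the grid, take $Q=Q_0\lceil6\sqrt d/\eta\rceil$. Then $\bar z=Qz$ is linear in $z$, and the layer for $\Gamma$ is not needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
Apply Lemma~\ref{lem:share} with $J=S-1$, or with $J=S$ on the grid. Let $\rho$ be the law of $Y_{\theta,\tau}/A_0\in\N_S(1)$ for uniform $\theta$ and $\tau$.

Fix $\pi$ and $u\in\N_J(1)$, and let $\theta^*$ be as in the lemma. Draw $\xi$ and $\tau$ uniformly. Since $1\le l\le q<p$, each task $F_l=Y_{\theta^*+l\xi,\tau}/A_0$ has law $\rho$. By Lemma~\ref{lem:scalar},
$$
g=\Phi\Big(A_0\sum_{l=1}^qc_l\,g_{F_l}\Big)\in\N_{S+1}(R_0),\qquad R_0\le\poly(A_0pqB).
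$$
The function $\Phi$ is $1$-Lipschitz, so replacing each $g_{F_l}$ by $F_l$ changes $g$ by at most $A_0p\sum_l|g_{F_l}-F_l|$. After this replacement, the distance to $\sigma(u)$ is at most $\varepsilon(z)$ on $G_\tau$ and at most one elsewhere. Therefore
$$
\dist(\sigma(u),\N_{S+1}(R_0))\le\E_{\xi,\tau}\|g-\sigma(u)\|\le A_0pq\sqrt{\bar e}+2\eta .
$$

For $K\ge J+1$, Lemma~\ref{lem:layers} gives the same bound for every $f^*\in\N_K(1)$, with heads of depth $S+K-J$. This depth is $K+1$ in general and $K$ on the grid. For $K\le J$, use $\N_K(1)\subset\N_{J+1}(2^S)$. This gives depth $S+1$ and costs a factor $2^S$ in distance and in norm. With $\eta=2^{-S-2}\sqrt\mu$ and $R=2^SR_0$, squaring yields \eqref{eq:goal} with $\nu=2(2^SA_0pq)^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:const}}\label{app:const}

We combine Lemma~\ref{lem:share} with a two-query decoder for random sparse sums, in the manner of decoders for XOR codes \citep{blr,trevisan,gghkr}. After replacing $M$ by $2^SM$, we may assume that $K\ge S-1$. Apply Lemma~\ref{lem:share} with $J=S-2$ and $\eta=\sqrt\mu/(4M)$.

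\paragraph{The tasks.} Let $N$ be an integer chosen below. Draw $\tau\in[0,1)$, $\theta_1,\dots,\theta_N\in\Theta$ and $a_0,\dots,a_N\in\{0,\dots,p-1\}$ independently and uniformly. Let $\rho$ be the law of
$$
F=\operatorname{Cos}\Big(a_0+\sum_{i=1}^Na_iY_{\theta_i,\tau}\Big),
$$
where $\operatorname{Cos}$ is the linear interpolant of $a\mapsto\cos(2\pi a/p)$ at the integers. By Lemma~\ref{lem:scalar}, $F\in\Nb_S(A)$ with $1\le A\le\poly_S(d/\eta,N)$.

For a pair $x=(z,z')$, put $\ell_F(x)=(g_F(z')-F(z))^2\le4A^2B^2$, and let
$$
\Omega=\big\{x:\ z\in G_\tau,\ \E[\ell_F(x)\mid\tau]\le1/1200\big\}.
$$
By Markov's inequality and Lemma~\ref{lem:share}(i), some $\tau$ satisfies
\begin{equation}\label{eq:omega}
\Pr\big((Z,Z')\notin\Omega\big)\le1200\,\bar e+\eta^2 .
\end{equation}
Fix this $\tau$. All laws of tasks below are conditional on it.

\paragraph{Few indices are bad.} For $\theta\in\Theta$, let $\rho_\theta$ be the law of $F$ when a uniform position $i\in\{1,\dots,N\}$ is chosen and $\theta_i$ is set to $\theta$. Call $\theta$ \emph{bad for} $x$ if $\E_{F\sim\rho_\theta}\ell_F(x)>1/400$.

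Fix $x\in\Omega$. Let $\alpha$ be the fraction of $\Theta$ that is bad for $x$, and let $W$ be the fraction of $\theta_1,\dots,\theta_N$ that are bad for $x$. The Chernoff bound gives $\Pr(W>2\alpha)\le e^{-\alpha N/3}$. Hence
$$
\frac{\alpha}{400}\le\E[\ell_F(x)W]\le\frac{2\alpha}{1200}+4A^2B^2e^{-\alpha N/3},
$$
that is, $\alpha e^{\alpha N/3}\le4800A^2B^2$. Since $A$ grows only polynomially with $N$, some $N\le\poly_S(d,B,1/\eta)$ forces
\begin{equation}\label{eq:bad}
\alpha\le\eta^2/q\qquad\text{for every }x\in\Omega .
\end{equation}

\paragraph{The other indices are decoded exactly.} Fix $\theta\in\Theta$ and $b\in\mathbb{F}_p$. Draw parameters as for $\rho_\theta$, together with an independent copy $a_i'$ of $a_i$. Let $F$ and $F'$ be the tasks obtained by replacing $(a_0,a_i)$ with $(a_0-a_ib,\,a_i)$ and $(a_0-a_i'b,\,a_i')$ respectively, reduced modulo $p$. Both have law $\rho_\theta$. Since $p$ is odd, averaging first over $a_0$ gives, for $z\in G_\tau$,
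$$
2\,\E[F(z)F'(z)]=\E\cos\frac{2\pi(a_i-a_i')(Y_{\theta,\tau}(z)-b)}{p}=\one\{Y_{\theta,\tau}(z)\equiv b\}.
$$
Suppose that $x\in\Omega$ and that $\theta$ is not bad for $x$. By Cauchy--Schwarz, $2\,\E[g_F(z')g_{F'}(z')]$ differs from this indicator by at most $2(\frac2{20}+\frac1{400})<\frac14$.

By Lemma~\ref{lem:prod} and convexity, $2\,\E[g_Fg_{F'}]$ is uniformly within $1/12$ of a network of depth $S$ and polynomial norm. Apply to that network the ramp that is $0$ below $1/3$ and $1$ above $2/3$. Multiply the result by $b$ and sum over $b\in\{0,\dots,p-1\}$. This gives a head $\hat Y_\theta$ of depth $S+1$ and polynomial norm. Whenever $x\in\Omega$ and $\theta$ is not bad for $x$, the value $\hat Y_\theta(z')$ is an integer congruent to $Y_{\theta,\tau}(z)$.

\paragraph{The target head.} Given $u\in\N_{S-2}(1)$, take $\theta^*$ from Lemma~\ref{lem:share}. The head
$$
g=\Phi\Big(\sum_{l=1}^qc_l\hat Y_{\theta^*+l\xi}\Big)
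$$
lies in $\N_{S+2}(R_0)$ for a polynomial $R_0$. Let $\xi$ be uniform. For each $x\in\Omega$, by \eqref{eq:bad}, the probability that one of the $q$ indices is bad is at most $\eta^2$. If none is bad, then $|g(z')-\sigma(u(z))|\le\varepsilon(z)$. In all cases this difference is at most one. Hence some $\xi$ gives $\|(g-\sigma(u))\one_\Omega\|\le2\eta$.

The set $\Omega$ does not depend on $u$, so Lemma~\ref{lem:layers} applies on $\Omega$. There, every $f^*\in\Nb_K(M)$ is within $2M\eta$ of $\N_{K+3}(MR_0)$. Clip the approximating head to $[-1,1]$, which takes one more layer. Clipping does not increase the error on $\Omega$, and it bounds the squared error elsewhere by $4$. By \eqref{eq:omega}, for a polynomial $R$,
$$
\Err(f^*,\Nb_{K+4}(R))\le4M^2\eta^2+4(1200\,\bar e+\eta^2)\le4800\,\bar e+\mu/2 .
$$
This is \eqref{eq:goal}, and Lemma~\ref{lem:sample} with norm $AB$ completes the proof. \qed

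\end{document}
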